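\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\OPT{\mathrm{OPT}}
\def\A{\mathcal A}

\title{The Price of Anarchy of Multi-Stage\\ Decentralized Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many matching markets, $m$ self-interested agents make exploding offers over $K$ stages, with little knowledge of whom their rivals want. We determine what the stages are worth in equilibrium when private information is arbitrarily correlated and candidates accept their best current offer. For candidates of comparable value, the price of anarchy is $\Theta(m^{1/(K+1)})$, uniformly in $m$ and $K$. With one position per agent it is $\Theta(1+m^{1/(K+1)}/K)$. Thus logarithmically many stages reduce a loss of order $\sqrt m$ to a constant in every Bayes--Nash equilibrium. When participation is random, the bound $O(m^{1/(K+1)})$ extends to arbitrarily dispersed scores and to no-regret learning. If the aggregate uncertainty has $S$ states, we also obtain $O(S^{1/K})$, whatever the size of the market. These extensions rest on a prior-free strategy that, against arbitrary rivals, competes with the best candidates whom the rivals will overlook.
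\end{abstract}

\section{Introduction}

Graduate admissions and many entry-level labor markets run without a clearinghouse. Employers send offers, candidates must answer quickly, and employers with vacancies try again until the season ends. Offers collide on some candidates while others receive none. The difficulty is greatest under aggregate uncertainty, when the candidates who are overlooked change from year to year in a way that no single employer can foresee.

Dai and Jordan \cite{dj} model such a market as a game of $K$ stages between \emph{agents} (e.g., colleges) and \emph{arms} (e.g., students). They develop a strategy that one agent can learn from historical data. They also argue that extra stages benefit agents, since an agent can always repeat its single-stage plan. That comparison holds the rivals' behavior fixed, and it does not measure the benefit. It leaves open whether the gain survives when all agents adapt, and whether a few stages can stand in for a clearinghouse.

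We take up two questions. (i) What can an agent guarantee by watching the market, with no model of its rivals? (ii) How much welfare do $K$ stages deliver when every agent is strategic? We allow any joint distribution of applicant pools, quotas, signals and arms' rankings. As in the proof of Proposition 3 of \cite{dj}, arms do not hold out for later offers.

\paragraph{Our contributions}
The first contribution is a prior-free strategy (Theorem \ref{thm:single}). An agent with $D$ applicants per seat obtains a fraction
\[
\max\Big\{e^{-1}D^{-1/K},\ 1-\sqrt{2(\log D)/K}\Big\}
\]
of the value of the best applicants that its rivals would leave behind. This holds for arbitrary utilities and arbitrary rival strategies.

The second contribution is the order of the \emph{price of anarchy}, the worst ratio of optimal to equilibrium welfare. For arms of equal value, all $m\ge2$ and all $K\ge1$, Theorems \ref{thm:upper} and \ref{thm:lower} give
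\begin{equation}\label{eq:headline}
\tfrac16\, m^{1/(K+1)}\ \le\ \text{price of anarchy}\ \le\ 1+(2m)^{1/(K+1)}.
\end{equation}
With unit quotas the order is $1+m^{1/(K+1)}/K$. The number of stages needed for a constant price of anarchy is therefore $\Theta(\log m)$ in general and $\Theta(\log m/\log\log m)$ with unit quotas.

When scores are widely dispersed, threats of retaliation can cancel the whole benefit of the stages. We show that a fixed chance that each agent is absent restores the rate $m^{1/(K+1)}$ (Theorem \ref{thm:general}). This guarantee also holds for agents who learn from historical data, whether or not their play converges. Finally, we show that a procedure with no justified envy may need $\Omega(m)$ stages to reach the welfare that every equilibrium reaches in $\lceil\log_2m\rceil$.

\paragraph{Related work}
Three lines of research are relevant. The first concerns decentralized matching: congestion \cite{rx}, incomplete information \cite{ny}, aggregate uncertainty in admissions \cite{ck}, and learning \cite{dj,dj2}. The welfare of strategic targeting has been studied for applications with short lists \cite{bst} and for one round of interviews \cite{bbc}. We know of no earlier worst-case bound on equilibrium welfare in these markets that improves with the number of stages.

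The second line, and the closest, concerns the value of interaction when agents obey a protocol. Dobzinski, Nisan and Oren \cite{dno} obtain an $O(m^{1/(K+1)})$-approximation to unweighted bipartite matching in $K$ rounds. They ask what can be guaranteed once incentives are considered, with truthful auctions in mind. We answer an equilibrium version of this question for matching: their rate is reached in every equilibrium of a game without payments, and it extends to quotas and scores. Theorem \ref{thm:upper} builds on their observation that a random request succeeds unless the set of options shrinks, and our hard markets elaborate their hidden-item instance. Improving on \cite{anrw}, Braverman and Oshman \cite{bo} show that protocols with short messages need $\Omega(\log m/\log\log m)$ rounds for a constant approximation. With unit quotas, selfish agents thus need the same order of stages as the best such protocol.

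The third line concerns the price of anarchy. Constant bounds for multi-item auctions commonly assume independent types \cite{st,ffgl}, and correlation can cause a polynomial loss \cite{ffgl}. Correlation is harmless when the analysis uses deviations that depend only on the deviator's own information \cite{lp}. Our task is to construct such deviations; the passage to learning is then the smoothness argument of \cite{rough}. Threats are known to harm sequential auctions \cite{fls}. We borrow random participation from \cite{swinkels,filrs}, where it limits a bidder's effect on prices. Here it conceals an agent's decision to wait. The analysis of our update uses the relative-entropy projection method of \cite{hw}.

\section{Problem Formulation}\label{sec:model}

\paragraph{Markets and information}
There are agents $P_1,\dots,P_m$ and arms $A_1,\dots,A_n$. Arm $A_j$ has a score $v_j>0$ and a strict ranking of the agents. The \emph{type} $\theta_i$ of $P_i$ consists of an integer quota $q_i\ge1$, a set $N_i\subseteq[n]$ of qualified applicants, utilities $(u_{ij})_{j\in N_i}$, and any further signal. We assume that
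\begin{equation}\label{eq:kappa}
v_j\le u_{ij}\le\kappa v_j\qquad(j\in N_i).
\end{equation}
In the notation $u_{ij}=v_j+e_{ij}$ of \cite{dj}, the fit is at most $\kappa-1$ times the score. We write $u_i(B)=\sum_{j\in B\cap N_i}u_{ij}$ and $v(B)=\sum_{j\in B}v_j$.

A \emph{market} $\omega$ lists all types, scores and rankings. It is drawn from an arbitrary prior with finite support, and $P_i$ is told only $\theta_i$. Our welfare bounds do not depend on $n$ or on the size of the quotas.

\paragraph{Timeline}
At each stage $k\in[K]$, the agents simultaneously \emph{pull} (make offers to) sets of available applicants. Every pulled arm accepts its favorite among the agents pulling it and leaves. The matches are then announced. A rejected offer is seen by no agent other than its sender.

We also allow \emph{random participation}. Each agent is absent with probability $\varepsilon\in[0,1/2]$, independently of everything else. An absent agent pulls nothing, and its absence is not announced. The case $\varepsilon=0$ is full participation.

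\paragraph{Payoffs and welfare}
Let $C_i$ be the set of arms that accept $P_i$, and let $H=\bigcup_iC_i$. In the \emph{capped game}, an agent may pull no more arms than it has open seats, and its payoff is $u_i(C_i)$. In the \emph{penalized game}, modeled on \cite{ck,dj}, it may pull any number. Its payoff is then $u_i(C_i)-\gamma_i(|C_i|-q_i)^+$, where the constant $\gamma_i$ exceeds its largest possible utility $\bar u_i$.

For each market, fix disjoint sets $\nu_i\subseteq N_i$ with $|\nu_i|\le q_i$ that maximize $\sum_iu_i(\nu_i)$, and call the maximum $\OPT(\omega)$. All $m$ agents count in this benchmark, even if some are absent. Define
\[
\OPT=\E\,\OPT(\omega),\qquad W=\E\sum_iu_i(C_i).
\]
In the capped game, the welfare $W$ is the total expected payoff. In the penalized game it is the value of the matches before penalties. There an equilibrium payoff is nonnegative, so $\E(|C_i|-q_i)^+\le\E u_i(C_i)/\gamma_i$. Discarding all hires above quota therefore loses at most a fraction $\max_i\bar u_i/\gamma_i$ of $W$.

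\paragraph{Equilibrium}
A pure strategy maps an agent's type and observations to its pulls. A \emph{coarse correlated equilibrium} is a distribution over pure profiles, independent of the market and the absences, under which no agent gains by switching to a fixed strategy. A \emph{Bayes--Nash equilibrium} is the special case of a product distribution. One exists because the game is finite.

\section{Learning from the Residual Market}\label{sec:learning}

Section \ref{sec:update} gives a strategy for one agent. Section \ref{sec:general} uses it to bound the welfare of the whole market.

\subsection{A variational update}\label{sec:update}

Fix an agent and drop its index. Let $N=\A_1\supseteq\dots\supseteq\A_{K+1}$ be its available applicants at the start of each stage, and after the last one, \emph{if it never pulls}. An arm in $\A_{k+1}$ has no rival offer at stage $k$, so it would accept the agent at that stage. The agent sees $\A_{k+1}$ only afterwards.

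The strategy maintains pulling probabilities $x^k$ in
$\mathcal X=\{x\in[0,1]^N:\sum_jx_j\le q\}$.
After each stage it multiplies the probabilities of the surviving arms by a rate $L\ge1$ and restores feasibility:
\begin{equation}\label{eq:update}
z_j=Lx^k_j\,\mathbf 1\{j\in\A_{k+1}\},\qquad
x_j^{k+1}=\min\{1,\ z_je^{-\lambda/u_j}\}.
\end{equation}
Here $\lambda\ge0$ is the smallest number for which $x^{k+1}\in\mathcal X$. Equivalently, $x^{k+1}$ minimizes $\sum_ju_j[x_j\log(x_j/z_j)-x_j]$ over $\mathcal X$, and $\lambda$ is the shadow price of a seat.

\begin{algorithm}[ht]
\caption{Watch, then pull}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: an initial plan $x^1\in\mathcal X$ and a rate $L\ge1$.
\STATE Draw $\tau\in[K]$ privately, with probabilities proportional to $(L,L-1,\dots,L-1)$.
\STATE At each stage $k<\tau$, pull nothing, observe $\A_{k+1}$ and compute $x^{k+1}$ by \eqref{eq:update}.
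\STATE At stage $\tau$, pull a random set of at most $q$ arms with marginals $x^\tau$. Then exit.
\end{algorithmic}
\end{algorithm}

The last step is possible because $\mathcal X$ is the convex hull of the indicators of sets of size at most $q$. The algorithm respects the cap and never incurs a penalty.

\begin{theorem}\label{thm:single}
Fix any positive utilities, any market and any pure strategies of the rivals. Let $D\ge1$. For every $y\in\mathcal X$ with $y\le Dx^1$, the expected payoff of Algorithm \ref{alg} is at least
\[
\frac{1+K\log L-\log D}{1+K(L-1)}\sum_{j\in\A_{K+1}}u_jy_j .
\]
For a rate $L$ depending only on $K$ and $D$, the fraction is at least
\[
p(K,D)\equiv\max\Big\{e^{-1}D^{-1/K},\ 1-\sqrt{2(\log D)/K}\Big\}.
\]
\end{theorem}

We make two remarks. First, suppose $|N|\ge q$, and take $D=|N|/q$ and $x^1_j=1/D$. Then $y$ may be the indicator of the best $q$ arms left at the end, chosen in hindsight. Once $K$ is large compared with $\log(|N|/q)$, the agent collects almost all of their value. Second, $x^1$ may be estimated from historical data. The estimate can be crude, since understating the right pulling probabilities by a factor $D$ costs at most a factor $eD^{1/K}$.

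\subsection{A welfare guarantee for arbitrary scores}\label{sec:general}

No agent has to use Algorithm \ref{alg} in what follows. It is enough that each agent could.

\begin{theorem}\label{thm:general}
Let $\varepsilon\in(0,1/2]$, and consider any coarse correlated equilibrium of either game.
\begin{enumerate}
\item[(i)] For every prior, $\OPT\le\rho W$, where
\[
\rho=\frac\kappa\varepsilon+8\Big(\frac{\kappa m}{\varepsilon}\Big)^{1/(K+1)}.
\]
\item[(ii)] Suppose a hidden state $s$ takes $S$ values and determines the scores. Suppose also that $\theta_1,\dots,\theta_m$ and the profile of arms' rankings are independent given $s$. Then
\[
\OPT\le\Big(\frac\kappa\varepsilon+6\,S^{1/K}\Big)W.
\]
\end{enumerate}
\end{theorem}

Part (ii) concerns a finite version of the state of the world in \cite{dj}. For fixed $\kappa$ and $\varepsilon$, about $\log S$ stages give a constant guarantee in a market of any size. The algorithm of \cite{dj} calibrates one value of the state. The strategy behind part (ii) averages the plans for all states and lets the departures of arms correct this average.

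\paragraph{Learning from historical data}
Let $\omega_1,\dots,\omega_T$ be any sequence of yearly markets satisfying \eqref{eq:kappa}. Each year the agents choose strategies using their past observations, and absences are then drawn afresh with $\varepsilon>0$. Let $W_t$ be the expected welfare in year $t$.

The proof of part (i) runs Algorithm \ref{alg} from a uniform plan on the agent's top applicants. We call this the \emph{shortlist strategy}. Say that $P_i$ has regret at most $R_i\ge0$ if the shortlist strategy, evaluated against its rivals' yearly strategies, exceeds its actual total payoff by at most $R_i$ in expectation.

\begin{corollary}\label{cor:learning}
In either game, $\sum_{t}W_t\ge\rho^{-1}\sum_t\OPT(\omega_t)-\sum_iR_i$.
\end{corollary}

In the capped game with payoffs in $[0,B]$, an agent can run Exp3 over $J$ strategies, such as the shortlist strategy together with any data-driven candidates. This requires only its own realized payoffs and gives $R_i\le B\sqrt{2TJ\log J}$ \cite[Theorem 3.1]{bc}.

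\section{The Value of Stages and Economic Implications}\label{sec:implications}

For arms of comparable value, random participation is not needed, and we can determine the order of the price of anarchy.

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $\varepsilon=0$, and let all utilities lie in $[1,\kappa]$. For every prior and every Bayes--Nash equilibrium, the following hold.
\begin{enumerate}
\item[(i)] In either game, $\OPT\le\kappa\big(1+(2m)^{1/(K+1)}\big)W$.
\item[(ii)] In the capped game with unit quotas, $\OPT\le3\kappa\big(1+m^{1/(K+1)}/K\big)W$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $K\ge1$, and consider the capped game with all utilities equal to one.
\begin{enumerate}
\item[(i)] For $\varepsilon=0$, some prior has a Bayes--Nash equilibrium with $\OPT/W\ge m^{1/(K+1)}/6$.
\item[(ii)] For every $\varepsilon\in[0,1/2]$, some prior with unit quotas has a Bayes--Nash equilibrium with $\OPT/W\ge m^{1/(K+1)}/(56K)$.
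\end{enumerate}
\end{theorem}

The ratio is always at least one in the capped game. For fixed $\kappa$, both parts of Theorem \ref{thm:upper} are therefore tight up to constants independent of $m$ and $K$. For fixed $\kappa$ and $\varepsilon$, Theorem \ref{thm:general}(i) is tight up to a factor $O(K)$. The equilibrium in Theorem \ref{thm:lower}(i) is sustained by threats. The one in part (ii) involves none: every unmatched agent pulls a random available applicant.

\paragraph{Comparison with single-stage and centralized markets}
For arms of equal value, the loss in \eqref{eq:headline} has order $m^{1/2}$ with one stage and $m^{1/3}$ with two. It is at most $3$ once $K\ge\log_2m$, and it tends to $2$ as $K\to\infty$.

The limit $2$ is exact. Let both of two arms apply to $P_1$, let only the first apply to $P_2$, and let the first prefer $P_1$. If $P_1$ takes the first arm at once, only one seat is filled. This is an equilibrium for every $K$. It is also the outcome of deferred acceptance \cite{gs} when $P_1$ breaks its tie that way. Deferred acceptance can lose a factor $\kappa$ as well, when a single arm prefers the agent that values it least.

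\paragraph{Fairness vs.\ welfare}
Following \cite{dj}, an arm has \emph{justified envy} if, at some stage, it prefers $P_{i'}$ to an agent pulling it, while $P_{i'}$ pulls an arm that $P_{i'}$ values less. Ruling this out can increase the required number of stages exponentially.

\begin{proposition}\label{prop:fair}
For every $m\ge2$ there is a prior for the capped game, with $\varepsilon=0$, such that every strategy profile that is almost surely free of justified envy has $W\le(2K/m)\OPT$. For the same prior, every Bayes--Nash equilibrium has $W\ge\OPT/6$ if $K\ge\log_2m$.
\end{proposition}

\paragraph{When stages do not help}
Our guarantees assume comparable values or random participation. They bound net payoffs only in the capped game, and they require immediate acceptance. None of these restrictions can simply be dropped.

\begin{proposition}\label{prop:limits}
Let $\varepsilon=0$, $\kappa=1$ and $K\ge2$. Each of the following occurs in a Bayes--Nash equilibrium for some prior, with constants independent of $K$.
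\begin{enumerate}
\item[(i)] In the capped game with unrestricted scores, $\OPT/W=\Omega(\sqrt m)$.
\item[(ii)] In the penalized game with unit utilities and $\gamma_i=2$, the total payoff net of penalties is $2$, while $\OPT=m$.
\item[(iii)] In the capped game with unit utilities, suppose arms privately hold their best offer until the last stage ends, and a held offer occupies a seat. Then $\OPT/W=\Omega(\sqrt m)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

An exploding offer removes a contested arm from the market and so tells every agent where not to look. We have shown that this information is enough for strategic agents to reach a constant fraction of the optimal welfare in logarithmically many stages, under any prior. For arms of comparable value we have found the exact order of the loss at every smaller number of stages as well.

Three questions remain. Theorem \ref{thm:general}(i) leaves a gap of order $K$ for arbitrary scores. We have no matching lower bound in terms of $S$. Finally, our arms accept at once, and it would be valuable to know how much patience on their side the guarantees can tolerate.

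\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
Setting coordinates of $y$ to zero preserves the hypotheses, so assume that $y$ is supported on $\A_{K+1}$. If $y_j>0$, then $x^1_j>0$, and \eqref{eq:update} gives $x_j^k>0$ for all $k\le K+1$. Define
\[
Y=\sum_ju_jy_j,\quad h_k=\sum_ju_jx_j^k,\quad
g_k=\sum_{j\in\A_{k+1}}u_jx_j^k,\quad
\Phi_k=\sum_{j:y_j>0}u_jy_j\log\frac{y_j}{x_j^k}.
\]
If $\tau=k$, the rivals' pulls through stage $k$ are those they would make against an agent that never pulls. Every arm of $\A_{k+1}$ that the agent pulls therefore accepts, and its expected payoff is at least $g_k$.

\paragraph{Step 1: one update.}
Write $x=x^{k+1}$ and sum only over indices with $z_j>0$. These include the supports of $x$ and $y$. By \eqref{eq:update}, $u_j\log(z_j/x_j)=\lambda+\mu_j$, where $\mu_j\ge0$, and $\mu_j>0$ only if $x_j=1$. Also, $\lambda>0$ only if $\sum_jx_j=q$. Since $y\in\mathcal X$, it follows that $\sum_j(y_j-x_j)(\lambda+\mu_j)\le0$. Hence
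\[
\sum_ju_jy_j\log\frac{z_j}{x_j}\le\sum_ju_jx_j\log\frac{z_j}{x_j}\le\sum_ju_j(z_j-x_j).
\]
In our notation this reads $Y\log L+\Phi_{k+1}-\Phi_k\le Lg_k-h_{k+1}$.

\paragraph{Step 2: summation.}
We have $\Phi_1\le Y\log D$ and $h_k\ge g_k$. The inequality $a\log(a/b)\ge a-b$ gives $\Phi_{K+1}\ge Y-h_{K+1}$. Summing Step 1 over $k\in[K]$ therefore yields
\[
(1+K\log L-\log D)\,Y\le Lg_1+(L-1)\sum_{k=2}^Kg_k.
\]
The right side equals $(1+K(L-1))\,\E g_\tau$. This proves the first claim.

\paragraph{Step 3: the rate.}
For $L=eD^{1/K}$, the fraction is at least $(1+K)/(KL)\ge1/L$. For $L=1+\eta$ with $\eta=\sqrt{2(\log D)/K}$, use $\log L\ge\eta-\eta^2/2$. The fraction is then at least $1-K\eta^2/(1+K\eta)\ge1-\eta$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:general} and Corollary \ref{cor:learning}}
\begin{proof}
In Steps 1--3, fix a market $\omega$ and a pure profile $\sigma$. Let $W(\omega,\sigma)$ be the welfare averaged over the absences.

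\paragraph{Step 1: waiting looks like absence.}
Let $H_i$ be the set of arms hired when $P_i$ is declared absent and the participation of the others is unchanged. This set is independent of the event that $P_i$ is absent, and it equals $H$ on that event. Thus
\begin{equation}\label{eq:absence}
\PP(j\in H_i)\le\PP(j\in H)/\varepsilon\qquad\text{for all }i,j.
\end{equation}
Rivals cannot distinguish an absent agent from one that pulls nothing. For $P_i$, the set $\A_{K+1}$ of Theorem \ref{thm:single} is therefore $N_i\setminus H_i$.

\paragraph{Step 2: the shortlist strategy.}
Put $M=\kappa m/\varepsilon$, $D=\lfloor M^{K/(K+1)}\rfloor$ and $p=p(K,D)$. Let $Z$ consist of the best $Dq_i$ applicants of $P_i$, or all of them if there are fewer. The shortlist strategy is Algorithm \ref{alg} with $x^1=\mathbf 1_Z/D$ and the rate from Theorem \ref{thm:single}. Let $V_i$ be its expected payoff against $\sigma_{-i}$, given that $P_i$ is present and given the participation of the others. We claim that
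\begin{equation}\label{eq:shortlist}
u_i(\nu_i\setminus H_i)\le V_i/p+u_i(H_i)/D.
\end{equation}

Let $B$ consist of the best $q_i$ arms of $Z\setminus H_i$, or all of them if there are fewer. Theorem \ref{thm:single} gives $u_i(B)\le V_i/p$. If $Z=N_i$ or $|B|=q_i$, then $B$ is a best set of at most $q_i$ arms in $N_i\setminus H_i$, and \eqref{eq:shortlist} follows.

Otherwise let $\ell=|B|<q_i$, and let $u_*$ be the least utility in $Z$. Any set of at most $q_i$ arms in $N_i\setminus H_i$ has value at most $u_i(B)+(q_i-\ell)u_*$. Moreover,
\[
u_i(H_i)\ge(Dq_i-\ell)u_*\ge D(q_i-\ell)u_*.
\]
This proves \eqref{eq:shortlist}.

\paragraph{Step 3: summation over agents.}
Add $u_i(\nu_i\cap H_i)$ to both sides of \eqref{eq:shortlist}, take expectations and sum over $i$. The sets $\nu_i$ are disjoint and do not depend on the absences. By \eqref{eq:kappa} and \eqref{eq:absence},
\[
\sum_i\E u_i(\nu_i\cap H_i)\le\frac\kappa\varepsilon\,\E v(H),\qquad
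\sum_i\E u_i(H_i)\le M\,\E v(H).
\]
Also $\E v(H)\le W(\omega,\sigma)$. Let $\Pi_i'=(1-\varepsilon)\E V_i$ be the payoff of $P_i$ from deviating to the shortlist strategy. We obtain
\begin{equation}\label{eq:smooth}
\OPT(\omega)\le\Big(\frac\kappa\varepsilon+\frac MD\Big)W(\omega,\sigma)+\frac1{(1-\varepsilon)p}\sum_i\Pi_i'.
\end{equation}
Here $M/D\le2M^{1/(K+1)}$ and $1/((1-\varepsilon)p)\le2eM^{1/(K+1)}$. The two coefficients in \eqref{eq:smooth} thus sum to at most $\rho$.

Now average over $\omega$ and $\sigma$. In equilibrium, $\E\sum_i\Pi_i'$ is at most the total payoff, which is at most $W$. This proves part (i).

For Corollary \ref{cor:learning}, apply \eqref{eq:smooth} in each year, conditionally on the strategies chosen for that year. The expected deviation payoffs, summed over agents and years, are at most $\sum_tW_t+\sum_iR_i$. Hence $\sum_t\OPT(\omega_t)\le\rho(\sum_tW_t+\sum_iR_i)$.

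\paragraph{Step 4: finitely many states.}
Define $y_{ij}(\theta_i,s)=\PP(j\in\nu_i\mid\theta_i,s)$, taken to be zero if the conditioning event is null. Each vector $y_i(\theta_i,s)$ lies in the polytope $\mathcal X$ of $P_i$. Since $\theta_i$ determines the utilities of $P_i$,
\[
\OPT=\E\sum_i\sum_{j\in N_i}u_{ij}\,y_{ij}(\theta_i,s).
\]
Let $P_i$ deviate to Algorithm \ref{alg} with $x^1=S^{-1}\sum_{s'}y_i(\theta_i,s')$ and $D=S$. This uses only its own type, and $y_i(\theta_i,s)\le Sx^1$ for the true state. By Theorem \ref{thm:single} and the equilibrium condition, the terms with $j\notin H_i$ contribute at most
\[
\frac{W}{(1-\varepsilon)p(K,S)}\le6S^{1/K}W.
\]
Given $s$, the set $H_i$ is independent of $\theta_i$. The remaining terms therefore contribute at most
\[
\kappa\,\E\sum_jv_j\sum_i\PP(j\in\nu_i\mid s)\,\PP(j\in H_i\mid s)
\le\frac\kappa\varepsilon\,\E v(H)\le\frac\kappa\varepsilon W.
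\]
We used \eqref{eq:absence} and $\sum_i\PP(j\in\nu_i\mid s)\le1$. This proves part (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Fix the market and the realized pure profile. Let $d_{i,k}$ be the number of applicants of $P_i$ available at the start of stage $k$ on the equilibrium path, with $d_{i,K+1}$ the number left at the end. At stage $k$, exactly $d_{i,k+1}$ of these $d_{i,k}$ arms receive no offer. Put $\ell_i=|\nu_i\setminus H|$. Then $d_{i,K+1}\ge\ell_i$ and $d_{i,1}\le d_{i,K+1}+|H|$. If $\ell_i>0$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\frac1K\sum_{k=1}^K\frac{d_{i,k+1}}{d_{i,k}}\ge\Big(\frac{\ell_i}{\ell_i+|H|}\Big)^{1/K}.
\end{equation}
Note also that $\E|H|\le W$.

\paragraph{Part (i).}
Consider the following deviation. The agent draws $k$ uniformly from $[K]$ and follows its equilibrium strategy before stage $k$, hiring $c$ arms. It then pulls $t=\min\{(q_i-c)^+,d_{i,k}\}$ available applicants uniformly at random, and exits.

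Both $q_i$ and $d_{i,k}$ are at least $\ell_i$, so $c+t\ge\ell_i$. When $\ell_i>0$, the expected number of hires is at least
\[
c+t\,\frac{d_{i,k+1}}{d_{i,k}}\ge\ell_i\,\frac{d_{i,k+1}}{d_{i,k}}.
\]
The penalty under the deviation is never larger than the penalty on the equilibrium path. The equilibrium condition and \eqref{eq:amgm} thus give
\[
\E u_i(C_i)\ge\E f(\ell_i,|H|),\qquad f(a,b)\equiv a^{1+1/K}(a+b)^{-1/K},\quad f(0,0)\equiv0.
\]
The function $f$ is convex, being the perspective of $a^{1+1/K}$ composed with a linear map. It is also homogeneous of degree one and nonincreasing in $b$. With $F=\E\sum_i\ell_i$, Jensen's inequality yields $W\ge f(F,mW)$.

If $W=0$, then $F=0$ and $\OPT=0$. Otherwise $x=F/W$ satisfies $x^{K+1}\le x+m$. As $m\ge2$, this rules out $x>m$, and so $x^{K+1}\le2m$. Finally,
$\OPT\le\kappa(\E|H|+F)\le\kappa(1+x)W$.

\paragraph{Part (ii).}
Let an agent deviate by pulling a uniformly random available applicant at each stage until it is matched. Let $Q$ be the sum, over agents, of the probabilities that this deviation succeeds. In equilibrium $\E Q\le W$.

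Let $U$ be the set of agents with $\ell_i=1$ that are unmatched on the equilibrium path. The number $r=\sum_i|\nu_i|$ of optimal pairs satisfies $r\le2|H|+|U|$. Adding or deleting a rejected offer changes nothing that rivals observe. For $i\in U$, the matches under the deviation therefore agree with the equilibrium path until $P_i$ is accepted. By \eqref{eq:amgm}, the deviation succeeds with probability at least
\[
1-\prod_k\Big(1-\frac{d_{i,k+1}}{d_{i,k}}\Big)\ge1-e^{-\alpha}\ge\frac\alpha{1+\alpha},
\qquad\alpha=K(1+|H|)^{-1/K}.
\]
Hence $|U|\le(1+1/\alpha)Q$.

Put $b=m^{1/(K+1)}$. If $|H|\ge Kb^K$, then $r\le m\le(b/K)|H|$. Otherwise $(1+|H|)^{1/K}\le(1+K)^{1/K}b\le2b$. In both cases
\[
r\le(2+b/K)|H|+(1+2b/K)Q.
\]
Taking expectations and using $\OPT\le\kappa\,\E r$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Here and in the proof of Proposition \ref{prop:limits}, we describe a market up to the names of the arms. The prior assigns the names by a uniformly random permutation. Unless stated otherwise, an agent's type shows only its quota and the names and utilities of its applicants.

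\subsubsection{General quotas}
\begin{proof}
Let $a=m-2$ and $L=\lfloor a^{1/(K+1)}\rfloor$, so that $m^{1/(K+1)}\le L+2$. If $L\le4$, the claimed ratio is at most one and there is nothing to prove. Otherwise it suffices to obtain the ratio $L/4\ge(L+2)/6$.

\paragraph{Step 1: the market.}
There are $L^{K+1}-L$ \emph{decoy} arms and $a$ \emph{ordinary} agents of quota $L$. The applicants of an ordinary agent are all the decoys, $L$ \emph{private} arms and one \emph{safe} arm. Private and safe arms are not shared between ordinary agents. The agent's signal identifies its safe arm.

Two further agents know the whole market, and all arms rank them above the ordinary agents. The \emph{blocker} has the decoys as applicants and a seat for each. The \emph{enforcer} has quota $L+1$. Its applicants are all private and safe arms, together with $L+1$ reserved arms that apply nowhere else.

\paragraph{Step 2: the strategies.}
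At stage $k$ the blocker pulls decoys, in an order fixed before naming, so as to leave $L^{K+1-k}-L$ of them. Ordinary agents wait until stage $K$. Each then pulls its safe arm and $L-1$ other available applicants chosen uniformly. The enforcer pulls its reserved arms at stage $K$.

If an ordinary agent is first matched at a stage $k<K$, it is punished at stage $k+1$. The blocker pulls all remaining decoys, and the enforcer pulls that agent's remaining private and safe arms. Behavior after deviations by several agents is immaterial.

\paragraph{Step 3: equilibrium.}
The blocker and the enforcer fill their quotas, so they cannot gain. Consider an ordinary agent that has not been matched before stage $k$. Apart from its safe arm, it has $d=L^{K+2-k}$ available applicants, of which exactly $d/L$ would accept it at stage $k$. Given its observations, these form a uniformly random subset. Its payoff under the stated profile is therefore $1+(L-1)/L$.

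Under any deviation the agent hires in at most one stage. It suffices to bound the expected number of hires in a stage, given the history, the pulled set and the event that there is at least one hire. If the agent pulls the safe arm, this is at most $1+(L-1)/L$. Otherwise, order its at most $L$ pulls and condition on the first acceptance being at position $r\le L$. Each later pull is accepted with probability $(d/L-1)/(d-r)\le1/L$. The bound is again $1+(L-1)/L$, so no deviation is profitable.

Finally, $W\le2a+L^{K+1}+1\le4a$, while the private arms give $\OPT\ge aL$.
\end{proof}

\subsubsection{Unit quotas}
\begin{proof}
We may assume $m^{1/(K+1)}\ge16$. Choose a multiple $L$ of $16$ with $m^{1/(K+1)}/2\le L\le m^{1/(K+1)}$.

\paragraph{Step 1: the market.}
Take a complete $L$-ary tree with levels $1,\dots,K$. Each node at level $k$ holds a block of $d_k=L^{K+1-k}$ decoys. Attach $L^2/16$ agents to each leaf. This uses $a=L^{K+1}/16$ agents, and the others have no applicants. The applicants of an attached agent are one private arm and the $K$ blocks on its path from the root. A block at level $k$ is thus shared by $Ld_k/16$ agents. There are $KL^K=16Ka/L$ decoys, and $\OPT=a$.

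\paragraph{Step 2: equilibrium.}
Let every present, unmatched agent pull a uniformly random available applicant at each stage. To see that this is an equilibrium, fix an agent. Condition on the course of play, without names, that results if it never pulls. This course of play is independent of the names, and the agent's rejected offers do not alter it.

Every arm that the agent has pulled has left the market. Given its observations, the names of its available applicants are therefore still assigned uniformly among them. A pull at stage $k$ is thus accepted with a probability $\alpha_k$ that does not depend on its strategy. No strategy succeeds with probability above $1-\prod_k(1-\alpha_k)$, and the stated strategy attains this value.

\paragraph{Step 3: welfare.}
Fix an agent with blocks $B_1,\dots,B_K$. Call $B_k$ \emph{intact} if at least half of it is available at the start of stage $k$. The block $B_1$ is intact. For $k\ge2$, let $Z_k$ count the pulls into $B_k$ at those stages $l<k$ for which $B_l$ is intact.

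Every agent that shares $B_k$ also shares $B_l$. At such a stage its pull lands in $B_k$ with conditional probability at most $2d_k/d_l=2L^{l-k}$. Hence $Z_k$ is stochastically dominated by a sum of independent Bernoulli variables with mean at most
\[
\frac{Ld_k}{16}\cdot\frac2{L-1}\le\frac{d_k}4.
\]
Chebyshev's inequality gives $\PP(Z_k>d_k/2)\le4/d_k$. If $B_k$ is the first block that is not intact, then $Z_k>d_k/2$. So some block fails to be intact with probability at most $\sum_k4/d_k\le8/L$.

The agent pulls its private arm at a stage $k$ with $B_k$ intact with total probability at most $\sum_k2/d_k\le4/L$. Each private arm is therefore hired with probability at most $12/L$. Counting all the decoys as hired gives $W\le(16K+12)a/L$, and so
\[
\frac{\OPT}W\ge\frac L{28K}\ge\frac{m^{1/(K+1)}}{56K}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:fair}}
\begin{proof}
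Take $m$ arms with distinct scores in $[1,2]$, all applying to all agents, with $u_{ij}=v_j$ and unit quotas. The arms share one uniformly random ranking of the agents, about which the agents have no signal.

Suppose that two different arms are pulled at the same stage with positive probability, and consider the first such stage. Fix a history at which this happens, with $P_{i'}$ pulling the worse of the two arms. Each earlier stage had at most one winner. Consider a ranking that lists those winners first, in the order of their matches, and lists $P_{i'}$ next. It has positive probability and produces the same history. Under it, the better arm has justified envy.

A profile free of justified envy therefore matches at most $K$ arms, so $W\le2K\le(2K/m)\OPT$. The last claim is Theorem \ref{thm:upper}(i) with $\kappa=2$, since $(2m)^{1/(K+1)}\le2$ when $K\ge\log_2m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}
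\begin{proof}
(i) Let $a=m-2$ and $b=\lfloor\sqrt a\rfloor\ge2$. Each of $a$ ordinary agents has quota one, a private arm of score $1$ and a safe arm of score $1/b$. They also share $b-1$ decoys of score $1$. A blocker, whose applicants are the decoys, has $b-1$ seats and pulls them all at stage $1$. An enforcer knows the market and has quota two. Its applicants are all private and safe arms and two reserved arms of score $1$. The arms rank these two agents above the ordinary ones.

Every ordinary agent pulls its safe arm at stage $1$. At stage $2$, the enforcer pulls the private and safe arms of an unmatched ordinary agent if there is one, and its reserved arms otherwise. A deviating ordinary agent can therefore hire only at stage $1$, where a pull of score $1$ succeeds with probability $1/b$. It cannot gain. The other two agents receive their maximum payoffs. So this is an equilibrium, with $W=a/b+b+1\le3a/b$ and $\OPT\ge a$.

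(ii) Let $m\ge2$. Quotas are one, and all $n=2(m-1)$ arms apply to all agents. A \emph{popular} agent is drawn uniformly and is not revealed. It is ranked first by $m-1$ arms, and every other agent is ranked first by one arm. Let all agents pull all arms at stage $1$.

A deviator finds no arms left after stage $1$. Suppose it pulls $t$ arms at that stage. If it is not popular, its expected payoff is $t/n$. If it is popular, it receives a number $Z$ of acceptances with mean $t(m-1)/n$, and its payoff is $2\cdot\mathbf 1\{Z\ge1\}-Z$. Its overall expected payoff is
\[
\frac{m-1}m\cdot\frac tn+\frac1m\Big(2\,\PP(Z\ge1)-\frac{t(m-1)}n\Big)=\frac2m\,\PP(Z\ge1).
\]
This is maximized at $t=n$. The profile is thus an equilibrium with total payoff $2$, and $\OPT=m$.

(iii) Take the single-stage equilibrium of Theorem \ref{thm:lower}(i), and let all agents wait and play it at stage $K$. A deviator's early offers meet no competition. They are held, occupy seats and reveal nothing. Every deviation is therefore equivalent to one in the single-stage game. The profile is an equilibrium with $\OPT/W\ge\sqrt m/6$.
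\end{proof}

\end{document}
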